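\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{\bf How many parameters of a deteriorating system can be estimated from the maintenance counters of a fleet?}
\author{Claude}
\date{Autonomous unpublished manuscript}
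\maketitle

\begin{abstract}
In this paper, we consider $m$ identical deteriorating units under perfect condition-based maintenance. For each unit, only the numbers of repairs, inspections and failures at a common large time $t$ are known, with $\log m=o(t)$. The transition times have positive densities, Lipschitz in the parameter, and the time to damage and the inspection gap have exponential moments. We prove that when $m=O(t^{j-1})$, no estimator is uniformly consistent for more than $j(j+2)$ parameters. When moreover $m/t^{j-2}\to\infty$, we find the exact maximum for three inspection schemes. It is $2j$ for Poisson inspections, $j(j+5)/2$ for periodic ones, and $j(j+2)$ when the gap is bounded away from zero and not purely atomic. We construct families of these dimensions whose minimax rate is $\sqrt{t^{j-2}/m}$.
\end{abstract}

\section{Introduction}

Wear often becomes visible some time before it causes a breakdown, and operators inspect their equipment in order to act during this interval. Choosing an inspection policy requires the laws of two durations: from repair to damage, and from damage to failure. This two-stage description is known as the delay-time model, and it has long been fitted to maintenance data (see \cite{CW} and \cite{BW} among others). We deal with the version studied by Briand, Idée and Labart \cite{BIL}. Inspections are planned at the dates of a renewal process. A unit is made as good as new when an inspection finds it damaged, or when it fails. No date is recorded. At time $t$ we read only the numbers $N^r_t$ of repairs, $N^i_t$ of inspections and $N^f_t$ of failures.

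In \cite{BIL}, two parameters are estimated from these counters, with a central limit theorem. The authors propose to treat a fleet of identical units as one system with a long history, and they conclude that the three counters give access to three parameters. Our purpose is to find how many parameters the counters can give, over all estimators and all regular parametric families (regularity is defined in Section \ref{s:model}). Suppose that $m$ units are read at the same time $t$. The largest number of parameters that can be estimated with uniform consistency is as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Inspections & $m=O(1)$ & $1\ll m\lesssim t$ & $t\ll m\lesssim t^2$ & $t^{j-2}\ll m\lesssim t^{j-1}$\\
\hline
Poisson & 2 & 4 & 6 & $2j$\\
periodic & 3 & 7 & 12 & $j(j+5)/2$\\
jittered & 3 & 8 & 15 & $j(j+2)$\\
\hline
\end{tabular}
\end{center}
Here \emph{jittered} means that the gap between inspections is bounded away from zero and not purely atomic. The last two rows cover the two schemes simulated in \cite{BIL}. We also obtain the best possible rate for each dimension, with no logarithmic loss. Among gaps with an exponential moment, none does better than the last row, and every non-exponential gap allows at least $3j$ parameters.

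In practice, three parameters is thus the exact limit for a single unit, except under Poisson inspections, where the limit is two. A fleet goes further, but only if its counters are kept separate: their sum never gives more than three parameters. An arbitrarily small continuous perturbation of periodic inspection gaps increases the number of parameters that a growing fleet can estimate.

The closest lower bounds concern processes with independent increments. Duval and Hoffmann \cite{DH} and Duval \cite{Duv} study compound Poisson processes observed through long windows. The idea that such windows hide all but a few moments, and so prevent consistent estimation, is in \cite{Duv} (see also \cite{DK} for grouped data). Goodman \cite{Goo} considers a fixed number of long i.i.d.\ sums, and separates the parameters which affect the mean from the others. Rates governed by the first moment on which two models differ also occur in multi-reference alignment \cite{BRW}. The Borsuk--Ulam theorem is a classical source of lower bounds in approximation theory \cite{DHM}.

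These works suggest looking at the cumulants of order at most $j$ of the three counters. There are $3,9,19,34,\dots$ of them, far more than in the table, and the problem is to find how many are free in the maintenance model. The main difficulty is the cycle still running at time $t$. Its inspections are counted, and a large fleet detects their effect, which involves functionals other than the moments of a complete cycle. We absorb this effect, at all orders, by a change of the Laplace variable depending on $t$. To our knowledge, this reduction and the numbers in the last column of the table are new.

Section \ref{s:model} describes the model, and Section \ref{s:renewal} contains the renewal estimates. Section \ref{s:main} gives the lower bound and the estimator. Section \ref{s:appl} constructs the optimal families, and Section \ref{s:num} lists some values of the thresholds.

\section{Model Assumptions}\label{s:model}

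A cycle is the period between two repairs. It is described by the time to damage $Y^s$, the further time to failure $Y^d$, and the gaps $C_1,C_2,\dots$ between planned inspections. We put $D_0=0$ and $D_n=C_1+\dots+C_n$. The unit is new at time $0$, the schedule restarts at each repair, and the cycles are i.i.d.

\begin{definition}\hfill
\begin{itemize}
\item $\overline B(y)=\inf\{n\ge1:D_n\ge y\}$ and $\underline B(y)=\sup\{n\ge0:D_n\le y\}$.
\item $K=\overline B(Y^s)$ is the number of inspections of the cycle, including the unplanned one made at a failure.
\item $V=D_K$ is the first planned date after the damage, and $W=V-Y^s$.
\item $I=\ind_{W\ge Y^d}$ indicates that the cycle ends with a failure.
\item $X=\min(V,Y^s+Y^d)$ is the length of the cycle, and $m_x=\e[X]$.
\item $\Ex(\mu)$ is the exponential law with rate $\mu$.
\end{itemize}
\end{definition}

With $T_n=X_1+\dots+X_n$, the counters of \cite{BIL} are
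\[
N^r_t=\sum_{n\ge1}\ind_{T_n\le t},\qquad
N^i_t=\sum_{n=1}^{N^r_t}K_n+\underline B(t-T_{N^r_t}),\qquad
N^f_t=\sum_{n=1}^{N^r_t}I_n,
\]
where $\underline B$ refers to the running cycle. We observe $m$ independent copies of $N_t=(N^r_t,N^i_t,N^f_t)$.

\begin{hypo}\label{h:C}
Throughout the paper, $Y^s,Y^d,C_1,C_2,\dots$ are independent. The gaps have the known law of a variable $C>0$ which has a finite exponential moment. We write $L(q)=\e[e^{-qC}]$.
\end{hypo}

\begin{definition}\label{d:reg}
A regular family of dimension $d$ is indexed by a closed ball $\Theta\subset\rset^d$ of positive radius. For each $\theta\in\Theta$, $Y^s$ and $Y^d$ have densities $f_\theta$ and $g_\theta$ which are positive a.e.\ on $(0,\infty)$. For some $\alpha,A>0$ and all $\theta,\theta'$,
\[
\int e^{\alpha y}f_\theta\,dy\le A,\qquad
\int e^{\alpha y}|f_\theta-f_{\theta'}|\,dy+\int|g_\theta-g_{\theta'}|\,dy\le A|\theta-\theta'|.
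\]
\end{definition}

This covers the examples of \cite{BIL}, gamma laws with unknown shapes, and finite mixtures of exponential laws, on compact sets of parameters. In the following, $A$ and $\gamma$ denote positive constants which may change from line to line. They may depend on the family, on the law of $C$ and on the integer $j$, but not on $\theta$, $m$ or $t$. The same convention applies to $O(\cdot)$ and to ``$t$ large''.

\begin{rem}\label{r:mom}
Since $\ind_{K=k}\le e^{\alpha(Y^s-D_{k-1})}$, we have
\[
\e[e^{\beta(V+K)}\mid Y^s=y]\le e^{\alpha y}\,\e[e^{\beta C}]\sum_{k\ge1}e^{\beta k}L(\alpha-\beta)^{k-1}.
\]
As $L(\alpha)<1$, we can fix $\beta>0$ for which the right hand side is finite. Hence every function $Z$ of the cycle with $|Z|\le e^{\beta(V+K)}$ satisfies $|\e_\theta Z|\le A$ and $|\e_\theta Z-\e_{\theta'}Z|\le A|\theta-\theta'|$, where $A$ does not depend on $Z$.
\end{rem}

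\begin{rem}\label{r:nondeg}
The densities being positive, $(K,I)$ takes each of the values $(1,1)$, $(2,1)$ and $(1,0)$ with positive probability. On $\{I=1\}$ we have $X=Y^s+Y^d$, so the measure $\p(X\in dx,K=1,I=1)$ is absolutely continuous.
\end{rem}

For complex $s$ and $z=(z_1,z_2,z_3)$, we put
\[
\Phi(s,z)=\e[e^{-sX+z_1+z_2K+z_3I}],\qquad
\psi(v,z_2)=\e[e^{z_2\underline B(v)}\ind_{X>v}],\qquad
\Psi(s,z_2)=\int_0^\infty e^{-sv}\psi(v,z_2)\,dv.
\]
On $\{X>v\}$ we have $V>v$ and $\underline B(v)<K$. For $|\re z_2|\le\beta$, Remark \ref{r:mom} then bounds both $\psi(v,z_2)$ and its Lipschitz constant in $\theta$ by $Ae^{-\beta v}$.

We call a holomorphic function \emph{tame} if, on a fixed neighbourhood of the origin, it is uniformly bounded and uniformly Lipschitz in $\theta$. If it depends on $t$, the bounds must be uniform in large $t$. Thus $\Phi$ and $\Psi$ are tame, and by Cauchy's estimates so are the derivatives of a tame function. The \emph{$j$-jet} of a function is its Taylor polynomial of degree $j$ at the origin. By Schwarz's lemma, if $\phi$ is tame and $\phi_\theta,\phi_{\theta'}$ have the same $j$-jet, then near the origin
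\begin{equation}\label{e:schwarz}
|\phi_\theta(z)-\phi_{\theta'}(z)|\le A|\theta-\theta'|\,|z|^{j+1}.
\end{equation}

\begin{prop}\label{p:jets}
Let $j\ge1$. If $C$ is constant (resp.\ exponential), the $j$-jet of $\Phi$ and the $(j-1)$-jet of $\Psi$ are determined by $j(j+5)/2$ (resp.\ $2j$) real numbers which depend continuously on $\theta$.
\end{prop}

\begin{proof}
Let $C=c$. We take the $j(j+3)/2$ moments $\e[X^kK^l]$, $1\le k+l\le j$, and the $j$ moments $\e[(1-I)K^l]$, $0\le l\le j-1$. They give the $j$-jet of $\Phi$, because $I^2=I$ and
\[
IX^kK^l=X^kK^l-c^k(1-I)K^{k+l}.
\]
Since $(K-1)c<X\le Kc$, the coefficient of $s^kz_2^l$ in $\Psi$ is a fixed multiple of the expectation of
\[
\int_0^Xv^k\lfloor v/c\rfloor^l\,dv=\sum_{n=0}^{K-2}n^l\int_{nc}^{(n+1)c}v^k\,dv+(K-1)^l\int_{(K-1)c}^Xv^k\,dv .
\]
This is a polynomial in $(X,K)$ of degree at most $k+l+1$, which settles the first case.

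Let $C\sim\Ex(\nu)$. Given $Y^s$, the variables $K-1$ and $W$ are independent, with Poisson law of mean $\nu Y^s$ and law $\Ex(\nu)$ respectively. Let $\hat f,\hat g$ be the Laplace transforms of $Y^s,Y^d$, and let $\zeta=s+\nu(1-e^{z_2})$. From $X=Y^s+\min(W,Y^d)$ we get
\[
\Phi=e^{z_1+z_2}\hat f(\zeta)\Big[\frac{\nu}{s+\nu}+\Big(e^{z_3}-\frac{\nu}{s+\nu}\Big)\hat g(s+\nu)\Big],\qquad
\Psi=\frac{1-\hat f(\zeta)}{\zeta}+\hat f(\zeta)\,\frac{1-\hat g(s+\nu)}{s+\nu}.
\]
In $\Phi$, the factor in front of $\hat g$ vanishes at the origin. It is therefore enough to know $\hat f^{(k)}(0)$ and $\hat g^{(k-1)}(\nu)$ for $1\le k\le j$.
\end{proof}

\section{Renewal Theory}\label{s:renewal}

In this section we fix a regular family and study $M_t(z)=\e[e^{z\cdot N_t}]$.

\subsection{Generating function of the counters}

Since $\partial_s\Phi(0,0)=-m_x$ stays away from zero on $\Theta$, the implicit function theorem gives a tame function $\sigma$ with $\sigma(0)=0$ and $\Phi(\sigma(z),z)=1$. Differentiating in $z_1$, we find $\partial_1\sigma(z)=-1/\partial_s\Phi(\sigma(z),z)$. We put
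\[
\omega(z)=\Psi(\sigma(z),z_2)\,\partial_1\sigma(z).
\]
Then $\omega(0)=1$, and $\log\omega$ is tame. Expansions of the following kind go back to Smith \cite{Smi}, and the decomposition used in the proof is that of Stone \cite{Sto}. We give the argument because we need uniformity in $\theta$ and in complex $z$.

\begin{prop}\label{p:exp}\hfill
\begin{enumerate}
\item[(i)] The matrix $R=\nabla^2\sigma(0)$ is positive definite, uniformly in $\theta$.
\item[(ii)] For $t$ large and $z$ in a fixed complex neighbourhood of $0$,
\[
\log M_t(z)=t\sigma(z)+\log\omega(z)+O(e^{-\gamma t}).
\]
\item[(iii)] For each $\eta>0$ there are $\eta',\gamma>0$ such that $|M_t(w+\ii u)|\le e^{-\gamma t}$ for $t$ large, $w\in\rset^3$ with $|w|\le\eta'$, and $u\in[-\pi,\pi]^3$ with $|u|\ge\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
Differentiating $\Phi(\sigma(z),z)=1$ twice gives, for $v\in\rset^3$,
\[
m_x\,v^TRv=\e\big[(v_1+v_2K+v_3I-(v\cdot\nabla\sigma(0))X)^2\big].
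\]
If this vanishes, Remark \ref{r:nondeg} gives first $v\cdot\nabla\sigma(0)=0$ and then $v=0$. By compactness, (i) follows.

Next, let $\re s\ge0$ and $u\in[-\pi,\pi]^3$. If $\Phi(s,\ii u)=1$, then $\re s=0$ and $-X\im s+u_1+u_2K+u_3I\in2\pi\mathbb Z$ a.s. The same remark shows that
\begin{equation}\label{e:aper}
\Phi(s,\ii u)=1\quad\Longrightarrow\quad s=0\ \text{ and }\ u=0 .
\end{equation}

By compactness, it is enough to prove (ii) and (iii) for $\theta$ near a given $\theta_0$. Let $\pi_z(dx)=\e[e^{z_1+z_2K+z_3I};X\in dx]$. Splitting according to the value of $N^r_t$ gives $M=\sum_{n\ge0}\pi_z^{*n}*\psi$, as functions of $t$. For small $\re z$ the series converges absolutely, because $\Phi(1,\re z)<1$.

Choose a bounded function $\chi\ge0$ with compact support and positive integral, such that $\chi(x)\,dx\le\p_{\theta_0}(X\in dx,K=1,I=1)$. Put $\chi_z=e^{z_1+z_2+z_3}\chi$ and $\pi_z^\circ=\pi_z-\chi_z\,dx$. When $\theta=\theta_0$ and $\re z=0$, the total variation of $\pi_z^\circ$ is at most $1-\int\chi$. By Remark \ref{r:mom}, there is $b\in(0,\beta)$ such that
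\[
\int e^{bx}\,|\pi_z^\circ|(dx)\le1-b\qquad\text{whenever }|\re z|+|\theta-\theta_0|\le b .
\]
Thus $M^\circ:=\sum_n(\pi_z^\circ)^{*n}*\psi$ is $O(e^{-bt})$. The difference $M-M^\circ=\chi_z*M^\circ*\sum_n\pi_z^{*n}$ is continuous in $t$. Denoting Laplace transforms by hats, its transform is
\begin{equation}\label{e:lap}
\frac{\hat\chi_z(s)\,\hat M^\circ(s)}{1-\Phi(s,z)},\qquad\text{where}\quad
\hat M^\circ(s)=\frac{\Psi(s,z_2)}{1-\Phi(s,z)+\hat\chi_z(s)} .
\end{equation}
By Plancherel's theorem and the Cauchy--Schwarz inequality, $\hat\chi_z\hat M^\circ$ has a bounded $L^1$ norm on the vertical lines of the strip $-b/2\le\re s\le1$. In this strip, $\hat M^\circ$ is bounded and $\hat\chi_z\to0$ uniformly as $|\im s|\to\infty$. In particular $|1-\Phi|\ge b/2$ for large $|\im s|$. We may thus invert \eqref{e:lap} on the line $\re s=1$ and move this line to the left. The only poles are zeros of $1-\Phi$, and they lie in a fixed compact set.

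In case (iii), \eqref{e:aper} and continuity show that $|1-\Phi|$ is bounded below on $-2\gamma\le\re s\le1$, provided that $\gamma$, $|w|$ and $|\theta-\theta_0|$ are small. Moving the line to $\re s=-2\gamma$ gives $M_t=O(e^{-2\gamma t})$.

In case (ii), choose $\gamma\le b/4$ such that the simple zero $s=0$ is the only zero of $1-\Phi_{\theta_0}(\cdot,0)$ in $\re s\ge-2\gamma$. Let $(z,\theta)$ be close to $(0,\theta_0)$. By Rouché's theorem, the only zero of $1-\Phi(\cdot,z)$ in this half-plane is $\sigma(z)$. Moreover $|\sigma(z)|\le\gamma$, and $|1-\Phi|$ is bounded below on $\re s=-2\gamma$. At $s=\sigma(z)$ we have $\hat\chi_z\hat M^\circ=\Psi$, so the residue of \eqref{e:lap} is $\omega(z)$. Hence $M_t(z)=\omega(z)e^{t\sigma(z)}+O(e^{-2\gamma t})$, and (ii) follows.
\end{proof}

\subsection{Absorbing the running cycle}

For $j\ge0$, let
\begin{equation}\label{e:dbar}
\overline d_j=\begin{cases}2j&\text{if $C$ is exponential},\\ j(j+5)/2&\text{if $C$ is constant},\\ j(j+2)&\text{otherwise}.\end{cases}
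\end{equation}

\begin{prop}\label{p:sign}
Let $j\ge0$. For each large $t$ there is a continuous map $\xi_t:\Theta\to\rset^{\overline d_j}$ such that $\xi_t(\theta)=\xi_t(\theta')$ implies
\[
|\log M_{t,\theta}(z)-\log M_{t,\theta'}(z)|\le A|\theta-\theta'|\,\big(t|z|^{j+1}+|z|^j\big)+Ae^{-\gamma t}
\]
on a fixed complex neighbourhood of $0$.
\end{prop}

\begin{proof}
For $j=0$, this follows from Proposition \ref{p:exp}(ii) and tameness. Let $j\ge1$. If $C$ is constant or exponential, we take for $\xi_t$ the numbers of Proposition \ref{p:jets}. By implicit differentiation they determine the $j$-jet of $\sigma$ and the $(j-1)$-jet of $\log\omega$, and \eqref{e:schwarz} gives the result.

In the remaining case we cannot afford to include the jet of $\Psi$ in $\xi_t$. We introduce instead
\[
\Psi_t(s,z_2)=\int_0^{t/2}\frac{t}{t-v}\,e^{-sv}\psi(v,z_2)\,dv,\qquad
\tau_t(s,z_2)=s+\frac1t\log\frac{\Psi_t(s,z_2)}{\Psi_t(0,0)},
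\]
and $\sigma_t(z)=\tau_t(\sigma(z),z_2)$. The weight $t/(t-v)$ is at most $2$, and $\Psi_t\to\Psi$ uniformly near the origin. These three functions are therefore tame, and $\partial_1\sigma_t(0)\to1/m_x$ uniformly in $\theta$. The weight is chosen so that
\[
\Psi_t(0,0)\,\partial_s\tau_t\;e^{t\tau_t}=\frac1t\,\partial_s\big(e^{ts}\Psi_t\big)=\int_0^{t/2}e^{s(t-v)}\psi(v,z_2)\,dv=e^{ts}\big(\Psi+O(e^{-\gamma t})\big).
\]
We evaluate this at $s=\sigma(z)$ and multiply by $\partial_1\sigma(z)$. By Proposition \ref{p:exp}(ii),
\[
\Psi_t(0,0)\,\partial_1\sigma_t(z)\,e^{t\sigma_t(z)}=M_t(z)\big(1+O(e^{-\gamma t})\big).
\]
Dividing by the value at $z=0$ yields
\begin{equation}\label{e:gauge}
\log M_t(z)=t\sigma_t(z)+\log\frac{\partial_1\sigma_t(z)}{\partial_1\sigma_t(0)}+O(e^{-\gamma t}).
\end{equation}
The single function $\sigma_t$ now governs both terms. The second term is tame, and its $(j-1)$-jet is determined by the $j$-jet of $\sigma_t$. By \eqref{e:schwarz}, it remains to determine this $j$-jet by $j(j+2)$ numbers.

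We have $\tau_t(0,0)=0$ and $\partial_s\tau_t(0,0)=1+O(1/t)$. Let $s_t(\cdot,z_2)$ be the local inverse of $\tau_t(\cdot,z_2)$, and put
\[
\Gamma_0(\tau,z_2)=\e[e^{-s_t(\tau,z_2)X+z_2K}],\qquad
\Gamma_1(\tau,z_2)=\e[I\,e^{-s_t(\tau,z_2)X+z_2K}].
\]
Since $e^{z_3I}=1+(e^{z_3}-1)I$, the equation $\Phi(\sigma(z),z)=1$ says that $\tau=\sigma_t(z)$ solves
\[
e^{z_1}\big[\Gamma_0(\tau,z_2)+(e^{z_3}-1)\,\Gamma_1(\tau,z_2)\big]=1 .
\]
Here $\Gamma_0(0,0)=1$ and $\partial_\tau\Gamma_0(0,0)\ne0$. So the $j$-jet of $\sigma_t$ is determined by the $j$-jet of the left hand side. The latter involves only the $j(j+3)/2$ coefficients of $\Gamma_0$ of order $1$ to $j$, and the $j(j+1)/2$ coefficients of $\Gamma_1$ of order $0$ to $j-1$. These $j(j+2)$ numbers are real and continuous in $\theta$, and we take them as $\xi_t(\theta)$.
\end{proof}

\subsection{Distance between two laws of the counters}

For two laws $p,p'$ on a countable set, let $H^2(p,p')=\sum_y\big(\sqrt{p(y)}-\sqrt{p'(y)}\big)^2$. We recall that $H^2$ is subadditive over products and that the total variation distance is at most $H$ (see \cite[Section 2.4]{Tsy}).

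\begin{lemma}\label{l:hell}
Fix an integer $k\ge1$ and a complex neighbourhood of $0$. Let $p_\theta$ be the law of the sum of $n\ge1$ independent copies of $N_t$, and let $T=nt$. If $t$ is large and, on this neighbourhood,
\[
n\,|\log M_{t,\theta}(z)-\log M_{t,\theta'}(z)|\le\varepsilon\,(1+\sqrt T|z|)^k,
\]
then $H^2(p_\theta,p_{\theta'})\le A(\varepsilon^2+e^{-\gamma T})$. The constants do not depend on $n$ or $\varepsilon$.
\end{lemma}

The proof is given in Appendix \ref{s:app}.

\section{Main Results}\label{s:main}

We introduce the minimax risk and the rates
\[
\Risk(m,t)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\e_\theta|\hat\theta-\theta|,\qquad
r_j(m,t)=\min\Big(1,\sqrt{t^{j-2}/m}\Big),
\]
where $\hat\theta$ ranges over all estimators based on $m$ independent copies of $N_t$. Uniformly consistent estimation is possible exactly when $\Risk(m,t)\to0$.

\subsection{Lower bounds}

\begin{thm}[Lower bound]\label{t:low}
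Let $j\ge0$, and consider any regular family of dimension $d>\overline d_j$. There is $\gamma>0$ such that, for $t$ large and $1\le m\le e^{\gamma t}$,
\[
\Risk(m,t)\ge\gamma\,r_{j+1}(m,t).
\]
In particular, no estimator is uniformly consistent when $m=O(t^{j-1})$.
\end{thm}

\begin{proof}
Let $\delta=\delta_0\,r_{j+1}(m,t)$, where $\delta_0$ is less than the radius of $\Theta$. The Borsuk--Ulam theorem states that a continuous map from a sphere of $\rset^d$ to $\rset^{d-1}$ takes the same value at two antipodal points. We apply it to $\xi_t$, on the sphere of radius $\delta$ concentric with $\Theta$. This gives $\theta,\theta'$ with $|\theta-\theta'|=2\delta$ and $\xi_t(\theta)=\xi_t(\theta')$.

By Proposition \ref{p:sign}, Lemma \ref{l:hell} applies with $n=1$, $k=j+1$ and $\varepsilon=A\delta t^{(1-j)/2}+Ae^{-\gamma t}$. The laws of the $m$ observations under $\theta$ and $\theta'$ therefore satisfy
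\[
H^2\le Am(\delta^2t^{1-j}+e^{-\gamma t})\le A\delta_0^2+Ame^{-\gamma t}.
\]
This is at most $1/4$ if $\delta_0$ is small, $m\le e^{\gamma t/2}$ and $t$ is large. The total variation distance is then at most $1/2$. Integrating $|\hat\theta-\theta|+|\hat\theta-\theta'|\ge2\delta$ against the minimum of the two laws, we obtain $\Risk(m,t)\ge\delta/2$.
\end{proof}

\begin{prop}[Pooled counters]\label{p:pool}
Consider a regular family of dimension $d\ge4$, and suppose that only the sum of the $m$ copies of $N_t$ is observed. There is $\gamma>0$ such that the minimax risk is at least $\gamma$ for $t$ large and $1\le m\le e^{\gamma t}$.
\end{prop}

\begin{proof}
We apply the Borsuk--Ulam theorem to $\theta\mapsto\nabla(\sigma+t^{-1}\log\omega)(0)\in\rset^3$, on a sphere of small fixed radius $\delta$. For the resulting pair, Proposition \ref{p:exp}(ii) and \eqref{e:schwarz} give
\[
m\,|\log M_{t,\theta}(z)-\log M_{t,\theta'}(z)|\le A\delta\,mt|z|^2+Ame^{-\gamma t}.
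\]
Lemma \ref{l:hell} applies with $n=m$, $k=2$ and $\varepsilon=A\delta+Ame^{-\gamma t}$. We conclude as in the previous proof.
\end{proof}

\subsection{Estimation of the parameters}

For $j\ge1$, we collect the moments of a cycle in two blocks:
\[
\mathbf u=\Big(\big(\e[X^kK^l]\big)_{1\le k+l\le j},\ \big(\e[(1-I)X^kK^l]\big)_{0\le k+l\le j-1}\Big)\in\rset^{j(j+2)}.
\]
Let $\mathbf k_t(\theta)$ be the vector of the derivatives of order $1$ to $j$ of $\sigma+t^{-1}\log\omega$ at $0$. Let $\hat{\mathbf k}$ be the vector of the corresponding cumulants of the empirical law of the $m$ observations, divided by $t$. We define $\hat\theta$ as a minimizer of $|\hat{\mathbf k}-\mathbf k_t(\theta)|$ over $\Theta$.

\begin{thm}[Upper bound]\label{t:up}
Consider a regular family such that, for some $\kappa>0$,
\begin{equation}\label{e:sep}
|\mathbf u(\theta)-\mathbf u(\theta')|\ge\kappa|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta.
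\end{equation}
There are $A,\gamma>0$ such that $\sup_\theta\e_\theta|\hat\theta-\theta|\le A\,r_j(m,t)$ for $t$ large and $1\le m\le e^{\gamma t}$.
\end{thm}

\begin{proof}
The map $z\mapsto(\sigma(z),z_2,z_3)$ is invertible near $0$. The first coordinate of its inverse is $(s,z_2,z_3)\mapsto-\log\e[e^{-sX+z_2K+z_3I}]$. Hence $\mathbf u$ is a fixed polynomial in the $j$-jet of $\sigma$ and in $1/\partial_1\sigma(0)=m_x$. These quantities are bounded on $\Theta$, so the $j$-jet of $\sigma$ also satisfies an inequality of the form \eqref{e:sep}. Since $\log\omega$ is tame, for $t$ large
\[
|\mathbf k_t(\theta)-\mathbf k_t(\theta')|\ge\gamma|\theta-\theta'|,
\qquad\text{and thus}\qquad
|\hat\theta-\theta|\le\frac2\gamma\,|\hat{\mathbf k}-\mathbf k_t(\theta)| .
\]

By Proposition \ref{p:exp}(ii) and Cauchy's estimates, the cumulants of $N_t$ of any fixed order are $O(t)$, and those of order $1$ to $j$ are $t\,\mathbf k_t(\theta)+O(e^{-\gamma t})$. So $Z=(N_t-\e N_t)/\sqrt t$ has bounded moments of every order. By the Marcinkiewicz--Zygmund inequality, its empirical moments differ from the true ones by $O(m^{-1/2})$ in every $L^p$, $p<\infty$. The same is true of its empirical cumulants, which are polynomials in the empirical moments. When we return from $Z$ to $N_t$, the error on a cumulant of order $k$ is multiplied by $t^{k/2}$. Therefore
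\[
\e_\theta|\hat{\mathbf k}-\mathbf k_t(\theta)|\le A\,t^{j/2-1}m^{-1/2}+Ae^{-\gamma t}.
\]
The last term is negligible when $m\le e^{\gamma t}$. As $\Theta$ is bounded, the result follows.
\end{proof}

It remains to know in which dimensions \eqref{e:sep} can hold. Let $a$ be the minimum of the support of $C$. Recall that $C$ is \emph{jittered} if $a>0$ and its law is not purely atomic. We put
\[
\underline d_j=\begin{cases}
j(j+2)&\text{if $C$ is jittered},\\
j(j+5)/2&\text{if $a>0$ and $C$ is purely atomic},\\
3j&\text{if $a=0$ and $C$ is not exponential},\\
2j&\text{if $C$ is exponential}.
\end{cases}
\]

\begin{thm}[Existence of the families]\label{t:fam}
Let $j\ge1$ and $1\le d\le\underline d_j$. There is a regular family of dimension $d$ which satisfies \eqref{e:sep}. In this family, the laws of $Y^s$ and $Y^d$ are finite mixtures of fixed exponential laws, with weights affine in $\theta$.
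\end{thm}

We prove this in Section \ref{s:appl}. Together, the three theorems give the announced result.

\begin{cor}\label{c:main}
Let $d_j=2j$, $j(j+5)/2$ or $j(j+2)$ according as $C$ is exponential, constant or jittered. Let $j\ge1$ and $d_{j-1}<d\le d_j$, and let $t\to\infty$ with $\log m=o(t)$.
\begin{enumerate}
\item[(i)] Every regular family of dimension $d$ satisfies $\Risk(m,t)\ge\gamma\,r_j(m,t)$, and some such family satisfies $\Risk(m,t)\le A\,r_j(m,t)$.
\item[(ii)] There is a regular family of dimension $d$ with a uniformly consistent estimator if and only if $m/t^{j-2}\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
In these three cases $\underline d_j=\overline d_j=d_j$. Apply Theorem \ref{t:low} with $j-1$, and Theorems \ref{t:up} and \ref{t:fam} with $j$.
\end{proof}

\begin{rem}
For $j=1$ the bounds agree for every law allowed by Hypothesis \ref{h:C}. If $C$ is not exponential, a single unit estimates three well chosen parameters at rate $t^{-1/2}$, and never four. If $C$ is exponential, the extension to three parameters suggested in \cite{BIL} fails for every regular family.
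\end{rem}

\begin{rem}
The loss is due to counting alone. If $(X,K,I)$ were recorded for $n$ cycles, the empirical version of $\mathbf u$ would estimate each family of Theorem \ref{t:fam} at rate $n^{-1/2}$, whatever its dimension.
\end{rem}

\section{Applications}\label{s:appl}

In this section we construct, for each inspection law, the families to which Theorem \ref{t:up} applies. We fix $j\ge1$ and consider two dimensions, where $P$ and $Q$ denote real polynomials in two variables.
\begin{itemize}
\item $n_1+1$ is the dimension of the space of functions $y\mapsto\e[P(y,\overline B(y))]$ on $(0,\infty)$, with $\deg P\le j$. Functions equal a.e.\ are identified.
\item $n_2(F)$ is the dimension of the space of signed measures $\e[Q(V,K);W\in\cdot\,]$, with $\deg Q\le j-1$, when $Y^s$ has law $F$.
\end{itemize}

\begin{lemma}\label{l:rank}
If $F$ is a finite mixture of exponential laws, the conclusion of Theorem \ref{t:fam} holds for $1\le d\le n_1+n_2(F)$.
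\end{lemma}

\begin{proof}
The vector $\mathbf u$ is a bilinear function $\mathbf u(\cdot,\cdot)$ of the laws of $Y^s$ and $Y^d$. We start from the Dirac law $G_0$ of $Y^d=0$, under which $I=1$ and $X=Y^s$.

The first block of $\mathbf u(\Ex(\mu),G_0)$ has entries $\int_0^\infty\mu e^{-\mu y}\,\e[y^k\overline B(y)^l]\,dy$, and its second block is zero. By uniqueness of Laplace transforms, a linear combination of these entries is constant in $\mu$ exactly when the corresponding function of $y$ is a.e.\ constant. Hence the vectors $\mathbf u(\Ex(\mu)-F,G_0)$, $\mu>0$, span a space of dimension $n_1$.

On $\{I=0\}=\{Y^d>W\}$ we have $X=V$. So the second block of $\mathbf u(F,\Ex(\lambda)-G_0)$ has entries $\e[V^kK^le^{-\lambda W}]$. By uniqueness again, these blocks span a space of dimension $n_2=n_2(F)$ as $\lambda>0$ varies.

We can thus choose rates such that the vectors
\[
\mathbf u(\Ex(\mu_k)-F,G_0),\quad1\le k\le n_1,\qquad\quad
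\mathbf u(F,\Ex(\lambda_l)-G_0),\quad1\le l\le n_2,
\]
are linearly independent. When $Y^s$ has a density, $W>0$ a.s. By dominated convergence, the vectors therefore remain independent if $G_0$ is replaced by $G=\Ex(\lambda_0)$ with $\lambda_0$ large. They are then the partial derivatives at $0$ of the polynomial map
\[
(x,x')\longmapsto\mathbf u\Big(F+\sum_kx_k(\Ex(\mu_k)-F),\ G+\sum_lx'_l(\Ex(\lambda_l)-G)\Big).
\]
Its differential is still injective at a point with small positive coordinates. Near such a point, both arguments are probability mixtures of exponential laws. A small $d$-dimensional ball centred there gives a regular family satisfying \eqref{e:sep}.
\end{proof}

To prove Theorem \ref{t:fam}, it is now enough to find such an $F$ with $n_1+n_2(F)\ge\underline d_j$.

\subsection{Case $a>0$}

We first show that $n_1=j(j+3)/2$. Let $P\ne0$, and let $k\ge1$ be the least integer such that $P(\cdot,k)$ is not the zero polynomial. For $(k-1)a<y\le ka$ we have $\overline B(y)\le k$ a.s., so
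\[
\e[P(y,\overline B(y))]=P(y,k)\,\p(D_{k-1}<y).
\]
The probability is positive, so this function is not a.e.\ zero. The space defining $n_1$ thus has the full dimension $(j+1)(j+2)/2$.

We turn to $n_2$. If $C$ is jittered, let $\mathcal Q$ be the space of all polynomials $Q(x,k)$ of degree at most $j-1$. Otherwise, let $\mathcal Q$ consist of those which depend on $k$ only. Its dimension is $j(j+1)/2$ or $j$ respectively. For $Q\in\mathcal Q$, put
\[
\rho_Q(dx)=\sum_{k\ge1}Q(x,k)\,\p(D_k\in dx).
\]
We claim that $\rho_Q\ne0$ if $Q\ne0$. Let $k\ge1$ be least such that $Q(\cdot,k)$ is not the zero polynomial.
\begin{itemize}
\item If $Q$ depends on $k$ only, the restriction of $\rho_Q$ to $[0,(k+1)a)$ is a nonzero multiple of the law of $D_k$, which charges this interval.
\item If $C$ is jittered, let $a'$ be the minimum of the support of the atomless part of its law. The support of the atomless part of the law of $D_n$ has minimum $a'+(n-1)a$. On $[0,a'+ka)$, the atomless part of $\rho_Q$ is therefore $Q(\cdot,k)$ times a nonzero atomless measure. It does not vanish, since $Q(\cdot,k)$ has finitely many roots.
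\end{itemize}

The Laplace transform $\hat\rho_Q(\mu)$ converges absolutely for $\mu>0$. As $\mathcal Q$ has finite dimension, the claim provides distinct rates $\mu_1,\dots,\mu_n$ such that $Q\mapsto(\hat\rho_Q(\mu_l))_{l\le n}$ is injective on $\mathcal Q$. Let $F=n^{-1}\sum_l\Ex(\mu_l)$, with density $f$. For $0<v<a$, the point $D_k-v$ always lies in $(D_{k-1},D_k]$. So the density of $\e[Q(V,K);W\in\cdot\,]$ at $v$ is
\[
\sum_{k\ge1}\e[Q(D_k,k)f(D_k-v)]=\frac1n\sum_{l=1}^n\mu_l\,e^{\mu_lv}\,\hat\rho_Q(\mu_l).
\]
It vanishes on $(0,a)$ only if $Q=0$. Hence $n_2(F)\ge\dim\mathcal Q$. We obtain $n_1+n_2(F)\ge j(j+2)$ if $C$ is jittered, and $n_1+n_2(F)\ge j(j+5)/2$ otherwise.

\subsection{Case $a=0$}

Since $C>0$, its support is infinite. The $j$ functions $\lambda\mapsto\e[C^ke^{-\lambda C}]$, $0\le k\le j-1$, are then linearly independent, so their values at suitable points $\lambda_1,\dots,\lambda_j>0$ form an invertible matrix. If $Y^s\sim\Ex(\mu)$ and $\mu\to\infty$, dominated convergence gives $\e[V^ke^{-\lambda_lW}]\to\e[C^ke^{-\lambda_lC}]$. Hence $n_2(\Ex(\mu))\ge j$ for $\mu$ large.

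The functions $1,y,\dots,y^j$ show that $n_1\ge j$, which settles the exponential case. Let $U(y)=\e[\overline B(y)]$. Adding the functions $y^kU(y)$, $0\le k\le j-1$, we get $n_1\ge2j$ unless $U$ is a.e.\ equal to a rational function. It remains to check that $C$ is then exponential.

Write $U=U_1+U_0$, where $U_1$ is a polynomial and $U_0$ is rational and tends to $0$ at infinity. As $U$ is bounded on bounded intervals, $U_0$ is bounded on $(0,\infty)$. We have
\[
\hat U(q)=\frac{1}{q(1-L(q))},
\]
which is meromorphic near $0$, with a double pole. So $\hat U_0$ is meromorphic near $0$. Since $q\hat U_0(q)\to0$ as $q\downarrow0$, it is in fact holomorphic there. The sign of $U_0(y)$ is constant for large $y$, so monotone convergence gives $\int_0^\infty y^n|U_0(y)|\,dy<\infty$ for all $n$. For a rational function this forces $U_0=0$. The double pole and $U(0+)=1$ now give $U(y)=1+\nu y$ with $\nu>0$, that is, $L(q)=\nu/(\nu+q)$. This ends the proof of Theorem \ref{t:fam}. \qed

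\section{Numerical examples}\label{s:num}

Table \ref{tab} evaluates Corollary \ref{c:main}(ii). Each condition is necessary for every regular family of dimension $d$, and sufficient for the families of Section \ref{s:appl}. The last two columns are the schemes of \cite{BIL}.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & $C$ exponential & $C=c$ & $C$ uniform on $[c-h,c+h]$, $0<h<c$\\
\hline
2 & any $m$ & any $m$ & any $m$\\
3 & $m\gg1$ & any $m$ & any $m$\\
4 & $m\gg1$ & $m\gg1$ & $m\gg1$\\
8 & $m\gg t^2$ & $m\gg t$ & $m\gg1$\\
15 & $m\gg t^6$ & $m\gg t^2$ & $m\gg t$\\
24 & $m\gg t^{10}$ & $m\gg t^3$ & $m\gg t^2$\\
\hline
\end{tabular}
\caption{Fleet size needed to estimate $d$ parameters, when $\log m=o(t)$}\label{tab}
\end{table}

For instance, let $Y^s$ and $Y^d$ follow gamma laws with unknown shapes and rates, so that $d=4$. The minimax risk is at least $\gamma m^{-1/2}$, however long the units are run. With eight parameters and periodic inspections, it is at least $\gamma\min(1,\sqrt{t/m})$: here the best attainable rate gets worse when the counters are read later.

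\section{Conclusion}

We have determined how many parameters of a regular family can be estimated from the three counters of a fleet, and at which best rate, for Poisson, periodic and jittered inspections. By this criterion, among the laws allowed by Hypothesis \ref{h:C}, jittered inspections are optimal and Poisson inspections are the unique worst case. For the remaining inspection laws and $j\ge2$, we only place the number between $\underline d_j$ and $j(j+2)$. Our constants depend on the family, on $j$ and on the inspection law, so we do not quantify the benefit of a very small jitter for a given fleet. The change of variable leading to \eqref{e:gauge} uses the common time $t$. Units read at different times, or several times, are not covered.

\appendix
\section{Proof of Lemma \ref{l:hell}}\label{s:app}

We use exponential tilting, as in the saddlepoint method of \cite{Dan}. Write $M=M_{t,\theta}^n$, $\Lambda=n\log M_{t,\theta}$ and $p=p_\theta$. Primes denote the same objects for $\theta'$.

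\medskip\noindent\emph{Uniform estimates.}
By Proposition \ref{p:exp}(i)--(ii) and Cauchy's estimates, we can fix $\eta,\gamma_0>0$ with the following properties on $|z|\le2\eta$, for $t$ large. The hypothesis of the lemma holds, the derivatives of $\Lambda$ of order at most $3$ are $O(T)$, and $\re\nabla^2\Lambda(z)\ge2\gamma_0T\,\mathrm{Id}$. By Taylor's formula, for real $w$ and $u$,
\begin{equation}\label{e:near}
|M(w+\ii u)|\le M(w)\,e^{-\gamma_0T|u|^2},\qquad|w|,|u|\le\eta .
\end{equation}
By Proposition \ref{p:exp}(iii) and $\Lambda(w)\ge-AT|w|$, there are $\eta'\in(0,\eta]$ and $\gamma_1>0$ such that
\begin{equation}\label{e:far}
|M(w+\ii u)|\le M(w)\,e^{-2\gamma_1T},\qquad|w|\le\eta',\quad u\in[-\pi,\pi]^3,\quad|u|\ge\eta .
\end{equation}
Both bounds also hold for $M'$. Let $\bar y=\nabla\Lambda(0)$, and put $x=|y-\bar y|/\sqrt T$ for $y\in\mathbb Z^3$. For real $|w|\le\eta$,
\begin{equation}\label{e:subg}
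\Lambda(w)\le w\cdot\bar y+AT|w|^2 ,
\end{equation}
so $x$ has bounded moments of every order under $p$.

\medskip\noindent\emph{Tails.}
We may assume that $e^{-\gamma_2T}\le\varepsilon\le\varepsilon_0$, for positive constants $\gamma_2\le\gamma_1$ and $\varepsilon_0<1$ of our choice. Indeed, a smaller $\varepsilon$ can be replaced by $e^{-\gamma_2T}$, and for a larger one it suffices that $H^2\le2$. Let $\ell=A_0\sqrt{\log(1/\varepsilon)}$, where $A_0$ is chosen below. Once $A_0$ is fixed, we take $\gamma_2$ and $\varepsilon_0$ small, which makes $\ell/\sqrt T$ and $\varepsilon(1+\ell)^k$ as small as we wish. Every real $w$ used below satisfies $|w|\le A\ell/\sqrt T$, and hence
\begin{equation}\label{e:tilt}
|w|\le\eta',\qquad M'(w)\le2M(w).
\end{equation}
We apply Chernoff's inequality in the six coordinate directions, with $|w|$ a small fixed multiple of $\ell/\sqrt T$. By \eqref{e:subg} and \eqref{e:tilt}, for $A_0$ large enough,
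\begin{equation}\label{e:tail}
p(x>\ell)+p'(x>\ell)\le Ae^{-\gamma\ell^2}\le A\varepsilon^2 .
\end{equation}

\medskip\noindent\emph{Central values.}
Let $x\le\ell$. On the real ball $|w|\le\eta$, the function $\Lambda(w)-w\cdot y$ vanishes at $0$ and is at least $\gamma_0T|w|^2-\sqrt T\,x|w|$. Its minimum is thus reached at an interior point $w$, with $|w|\le x/(\gamma_0\sqrt T)$ and $\nabla\Lambda(w)=y$. Put $E=M(w)e^{-w\cdot y}$. Fourier inversion gives
\begin{equation}\label{e:four}
p(y)=\frac{E}{(2\pi)^3}\int_{[-\pi,\pi]^3}\frac{M(w+\ii u)}{M(w)}\,e^{-\ii u\cdot y}\,du .
\end{equation}
For $u=v/\sqrt T$ with $|u|\le\eta$, the integrand equals
\[
\exp\Big(-\frac1{2T}\,v^T\nabla^2\Lambda(w)\,v+O(|v|^3/\sqrt T)\Big),
\]
and by \eqref{e:near} its modulus is at most $e^{-\gamma_0|v|^2}$. The region $|u|\ge\eta$ is negligible by \eqref{e:far}. Hence, uniformly as $t\to\infty$,
\[
T^{3/2}p(y)/E=(2\pi)^{-3/2}\det\big(\nabla^2\Lambda(w)/T\big)^{-1/2}+o(1)\ge\gamma .
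\]

Formula \eqref{e:four} gives $p'(y)$, with the same $w$ and $E$, when $M(w+\ii u)$ is replaced by $M'(w+\ii u)$. We use $|e^b-e^{b'}|\le|b-b'|\max(|e^b|,|e^{b'}|)$, the hypothesis, \eqref{e:near} and \eqref{e:tilt}. For $|u|\le\eta$, they give
\[
|M'-M|(w+\ii u)\le A\varepsilon\,(1+x+\sqrt T|u|)^k\,M(w)\,e^{-\gamma_0T|u|^2}.
\]
For $|u|\ge\eta$, the left hand side is at most $3M(w)e^{-2\gamma_1T}\le A\varepsilon T^{-3/2}M(w)$. After integration,
\[
|p'(y)-p(y)|\le A\varepsilon(1+x)^kT^{-3/2}E\le A\varepsilon(1+x)^k\,p(y).
\]
Finally, \eqref{e:tail} and the bounded moments of $x$ yield
\[
H^2(p,p')\le\sum_{x\le\ell}\frac{(p'(y)-p(y))^2}{p(y)}+p(x>\ell)+p'(x>\ell)\le A\varepsilon^2 ,
\]
which proves the lemma. \qed

\end{document}
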